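# A short proof of the O(1/k) rate of the Douglas–Rachford operator splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note derives He and Yuan's O(1/k) bound on the squared residual of the Douglas–Rachford method from a single inequality, using only the definition of monotonicity. It covers every relaxation factor γ ∈ (0, 2) and any two set-valued monotone operators whose sum has a root. The classical outline of the proof is kept, and its auxiliary theory is removed. The same inequality gives a short proof of a smaller bound, which is Lieder's exact one when 1 ≤ γ < 1 + √(k/(k+1)) and is asymptotically exact for every fixed γ ∈ (0, 2).

## 1 Introduction

Convex programs, variational inequalities and many discretized differential equations can be written as the inclusion

$$0\in A(u)+B(u),\tag{1.1}$$

where $A$ and $B$ are set-valued monotone operators on a real Hilbert space. We assume that (1.1) has a solution.

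The proximal point algorithm (PPA) would solve (1.1) through the resolvent of $A+B$, which is rarely available. Splitting methods use instead the separate resolvents $J_A^\lambda=(I+\lambda A)^{-1}$ and $J_B^\lambda=(I+\lambda B)^{-1}$, where $\lambda>0$. The Douglas–Rachford method [6], extended to maximal monotone operators in [11] and given a relaxation factor $\gamma\in(0,2)$ in [7], is

$$w^{k+1}=w^k-\gamma e^k,\qquad e^k=J_B^\lambda w^k-J_A^\lambda(2J_B^\lambda-I)w^k.\tag{1.2}$$

He and Yuan [9, Theorem 3.1] proved that

$$\|e^k\|^2\le\frac{\|w^0-w^*\|^2}{\gamma(2-\gamma)(k+1)},\tag{1.3}$$

where $w^*=u^*+\lambda B(u^*)$, $u^*$ is any solution, and $B$ is taken to be single-valued. For the unrelaxed PPA the bound is due to Brézis and Lions [4, Proposition 8].

The proof in [9] starts from the firm nonexpansiveness of a resolvent and passes through three further lemmas and a corollary. The shortest proof we know in the literature uses averaged operators; see [5, Theorem 1 and Corollary 2] and the books [2, 13]. It shows that resolvents are firmly nonexpansive, deduces that a product of reflected resolvents is nonexpansive, rewrites (1.2) as an averaged iteration of that product, and applies the contraction inequality for averaged operators. Both proofs then add up a decrease of $\|w^k-w^*\|^2$ and use the fact that $\|e^k\|$ does not increase.

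The constant in (1.3) can be improved. For $1\le\gamma<1+\sqrt{k/(k+1)}$, Lieder [10, Theorem 4.9] showed that the right-hand side may be multiplied by $(k/(k+1))^k$. We rely on the account of this result in [1], which reports that its proof takes seven pages. For $\gamma=1$ there are also a semidefinite programming proof by Gu and Yang [8] and a shorter certificate by Abbaszadehpeivasti and Zamani [1].

The aim of this note is to shorten these proofs. We obtain (1.3), with $B$ allowed to be set-valued, from one inequality, two substitutions and a sum (Lemma 2.1 and Theorem 3.1). No property of resolvents, reflections or averaged operators is used. We then derive a smaller bound for all $\gamma\in(0,2)$ in about half a page (Theorem 3.2). It contains Lieder's bound above, and we have not found its case $\gamma<1$ in the literature.

The gain for (1.3) itself is limited to the number of steps and prerequisites. The two estimates produced by our substitutions are those of [4, 9], and we could not dispense with either. The identity behind our inequality appears in Bauschke and Moursi [3, Lemma 2.1(ii)], and the underlying fact goes back to [7, 11]. A reader who takes the theory of averaged operators for granted will therefore find no new mechanism in Theorem 3.1. The larger simplification is that of the sharp bound.

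## 2 Preliminaries

We first write (1.2) without resolvents. Fix $\lambda>0$, and call a triple $(u,b,e)$ *admissible* if

$$b\in B(u),\qquad e-\lambda b\in\lambda A(u-e).\tag{2.1}$$

The second inclusion says that $e=u-J_A^\lambda(u-\lambda b)$. A point $u^*$ solves (1.1) exactly when $(u^*,b^*,0)$ is admissible for some $b^*$.

A *Douglas–Rachford sequence* is a sequence of admissible triples $(u^k,b^k,e^k)$, $k\ge0$, with

$$u^{k+1}+\lambda b^{k+1}=u^k+\lambda b^k-\gamma e^k.\tag{2.2}$$

This is (1.2) with $w^k=u^k+\lambda b^k$, because $u^k=J_B^\lambda w^k$ and $u^k-\lambda b^k=(2J_B^\lambda-I)w^k$. When $B$ is single-valued, $b^k=B(u^k)$ and $e^k$ is the residual $e(u^k,\lambda)$ of [9], so (2.2) is the scheme analyzed there.

If $A$ and $B$ are maximal monotone, their resolvents are single-valued and defined everywhere [12]. Each $w^0$ then determines exactly one such sequence. Maximality plays no other role.

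The following lemma is our only tool.

**Lemma 2.1.** *Let $A$ and $B$ be monotone, let $\gamma>0$, and let $(u,b,e)$ and $(\bar u,\bar b,\bar e)$ be admissible. Put $z=(u-\bar u)+\lambda(b-\bar b)$ and $d=e-\bar e$. Then*

$$\|z-\gamma d\|^2+\gamma(2-\gamma)\|d\|^2\le\|z\|^2.\tag{2.3}$$

**Proof.** Let $p=u-\bar u$ and $q=\lambda(b-\bar b)$, so that $z=p+q$. By (2.1), the monotonicity of $B$ gives $\langle p,q\rangle\ge0$, and that of $A$ gives $\langle p-d,d-q\rangle\ge0$. Hence

$$\langle z-d,d\rangle=\langle p,q\rangle+\langle p-d,d-q\rangle\ge0.\tag{2.4}$$

The left-hand side of (2.3) equals $\|z\|^2-2\gamma\langle z-d,d\rangle$. □

## 3 Main results

Throughout this section $A$ and $B$ are monotone, $\gamma\in(0,2)$, $(u^k,b^k,e^k)$ is a Douglas–Rachford sequence, and $(u^*,b^*,0)$ is any admissible triple with zero residual. We write

$$c=\gamma(2-\gamma),\qquad z^i=(u^i-u^*)+\lambda(b^i-b^*),$$

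so that (2.2) reads $z^{i+1}=z^i-\gamma e^i$.

**Theorem 3.1.** *For every integer $k\ge0$,*

$$\|e^k\|^2\le\frac{\|(u^0-u^*)+\lambda(b^0-b^*)\|^2}{\gamma(2-\gamma)(k+1)}.\tag{3.1}$$

**Proof.** Apply (2.3) to the $i$-th triple and the next one. Here $z=\gamma e^i$ and $z-\gamma d=\gamma e^{i+1}$, so $\|e^{i+1}\|\le\|e^i\|$.

Apply (2.3) to the $i$-th triple and $(u^*,b^*,0)$. Here $z=z^i$ and $d=e^i$, so for $i\le k$,

$$c\|e^k\|^2\le c\|e^i\|^2\le\|z^i\|^2-\|z^{i+1}\|^2.$$

Summing over $i=0,\dots,k$ gives (3.1). □

This completes the proof of the theorem of [9], including its set-valued version. The rest of the section improves the constant by keeping the term $c\|d\|^2$ that was dropped in the first substitution. Set

$$r_i=\|z^i\|^2,\qquad s_i=c\|e^i\|^2,\qquad m_i=\langle z^i-e^i,e^i\rangle,$$

$$x^i=z^i-(2-\gamma)e^i,\qquad y^i=z^i-2e^i.$$

By (2.4), $m_i\ge0$. Taking $\alpha=\gamma$, $2-\gamma$ and $2$ in the expansion $\|z^i-\alpha e^i\|^2=r_i-\alpha(2-\alpha)\|e^i\|^2-2\alpha m_i$, we get

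$$r_{i+1}=r_i-s_i-2\gamma m_i,\qquad \|x^i\|^2=r_i-s_i-2(2-\gamma)m_i,\qquad \|y^i\|^2=r_i-4m_i.\tag{3.2}$$

**Lemma 3.1.** *For every $t\in[0,1)$ and $i\ge0$,*

$$s_{i+1}-\frac{t}{1-t}\|x^{i+1}\|^2\le s_i-t\|y^i\|^2.\tag{3.3}$$

**Proof.** Let $v=(2-\gamma)(e^{i+1}-e^i)$, so that $y^i=x^{i+1}+v$. Inequality (2.3) for the $i$-th triple and the next one, multiplied by $c/\gamma^2$, is $s_{i+1}+\|v\|^2\le s_i$. Moreover,

$$t\|x^{i+1}+v\|^2\le\frac{t}{1-t}\|x^{i+1}\|^2+\|v\|^2,$$

since the right-hand side exceeds the left by $\|tx^{i+1}-(1-t)v\|^2/(1-t)$. Adding the two inequalities gives (3.3). □

**Theorem 3.2.** *Let $k\ge1$ and $t=1/\big(k-1+\max\{2,2/\gamma\}\big)$. Then*

$$\|e^k\|^2\le(1-t)^k\,\frac{\|(u^0-u^*)+\lambda(b^0-b^*)\|^2}{\gamma(2-\gamma)(k+1)}.\tag{3.4}$$

*In particular, $(1-t)^k=(k/(k+1))^k$ when $1\le\gamma<2$.*

**Proof.** Define

$$V_i=r_i+i\Big(s_i-\frac{t}{1-t}\|x^i\|^2\Big).$$

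By (3.3) and (3.2),

$$V_{i+1}\le r_{i+1}+(i+1)\big(s_i-t\|y^i\|^2\big)=\big(1-(i+1)t\big)r_i+is_i+\big(4(i+1)t-2\gamma\big)m_i.$$

By (3.2) again,

$$(1-t)V_i=\big(1-(i+1)t\big)r_i+is_i+2(2-\gamma)\,i\,t\,m_i.$$

For $0\le i\le k-1$ the choice of $t$ ensures $t(i+2/\gamma)\le1$, and subtraction gives

$$(1-t)V_i-V_{i+1}\ge2\gamma\big(1-t(i+2/\gamma)\big)m_i\ge0.$$

Hence $V_k\le(1-t)^kV_0=(1-t)^kr_0$. The choice of $t$ also ensures $kt\le1-t$. Therefore, by (3.2),

$$V_k\ge r_k+ks_k-\|x^k\|^2\ge(k+1)s_k,$$

and (3.4) follows. □

With $t=0$, the function $V_i=r_i+is_i$ is the familiar Lyapunov form of the classical argument. For $\gamma=1$, the geometric weights above are those of [1, 8], and the square discarded in Lemma 3.1 is the one in the certificate of [1]. The vectors $x^i$ and $y^i$ are what carry the argument over to the other values of $\gamma$.

## 4 Applications to monotone variational inequalities

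Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. Suppose that $u^*\in\Omega$ satisfies

$$\langle u-u^*,F(u^*)\rangle\ge0\qquad\forall\,u\in\Omega.\tag{4.1}$$

Equivalently, $0\in N_\Omega(u^*)+F(u^*)$, where $N_\Omega$ is the normal cone operator. As in [9], we split this sum in two ways.

With $A=N_\Omega$ and $B=F$, the residual is $e^k=u^k-P_\Omega[u^k-\lambda F(u^k)]$, where $P_\Omega$ is the projection onto $\Omega$. Both theorems apply to (2.2) with $b^k=F(u^k)$ and $b^*=F(u^*)$.

With $A=N_\Omega+F$ and $B=0$, we obtain the relaxed PPA

$$u^k-\tilde u^k\in\lambda(N_\Omega+F)(\tilde u^k),\qquad u^{k+1}=u^k-\gamma(u^k-\tilde u^k).\tag{4.2}$$

The inclusion says precisely that $(u^k,0,u^k-\tilde u^k)$ is admissible, so nothing further has to be verified. For $k\ge1$ and $t$ as in Theorem 3.2,

$$\|u^k-\tilde u^k\|^2\le\frac{(1-t)^k\,\|u^0-u^*\|^2}{\gamma(2-\gamma)(k+1)}.\tag{4.3}$$

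The rotation used in [8] for $\gamma=1$ shows how accurate this is. Take $\Omega=\mathbb R^2$, $F(u)=(\sigma/\lambda)(-u_2,u_1)$ with $\sigma>0$, and $u^*=0$. Then $e^i=\lambda F(\tilde u^i)$ is orthogonal to $\tilde u^i=u^i-e^i$ and has norm $\sigma\|\tilde u^i\|$. Thus $m_i=0$ and $\|e^i\|^2=\rho\|u^i\|^2$, where $\rho=\sigma^2/(1+\sigma^2)$. By (3.2), $\|u^{i+1}\|^2=(1-c\rho)\|u^i\|^2$.

If $c(k+1)>1$, we can choose $\sigma$ so that $c\rho=1/(k+1)$, and then

$$\|e^k\|^2=\Big(\frac{k}{k+1}\Big)^k\frac{\|u^0-u^*\|^2}{\gamma(2-\gamma)(k+1)}.\tag{4.4}$$

So (3.4) is attained when $1\le\gamma<1+\sqrt{k/(k+1)}$. For any fixed $\gamma\in(0,2)$, both $(1-t)^k$ and $(k/(k+1))^k$ tend to $\exp(-1)$. In dimension at least two, the ratio of the bound (3.4) to the worst case at step $k$ therefore tends to one.

For $\gamma<1$ we do not claim that (3.4) is exact at finite $k$. However, its factor cannot in general be replaced by $(k/(k+1))^k$. Take $\Omega=[0,\infty)$, $F\equiv1$, $\lambda=1$, $\gamma=1/2$ and $u^0=3/2$ in (4.2). Then $u^*=0$ and $u^1=e^1=1$, whereas the right-hand side of (4.4) at $k=1$ is $3/4$.
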